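# Efficient estimation subject to uniform domination of least squares in the case of unknown and unequal symmetric error distributions, with three or more coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model with a fixed number $p\ge3$ of coefficients and i.i.d. regressors having a nonsingular second moment matrix and slightly more than two moments. We construct an estimator whose prediction risk, given the regressors, never exceeds that of least squares, for any coefficients and any independent symmetric errors. For every symmetric conditional error density with finite variance and information (weighted by the squared norm of the regressors), its risk asymptotically attains the information bound for that density known. No estimator has both properties when $p\le2$.

## 1. Introduction

In a restricted risk problem one tries to do as well as possible under a working model without doing worse than a standard procedure anywhere else (Hodges and Lehmann (1952), Efron and Morris (1971), Berger (1982)). DasGupta and Rubin (1986) treated a normal mean with a common unknown variance, which covers normal regression. They found that most of the Bayes savings under a normal prior can be kept when the dimension and the degrees of freedom are moderately large, and they raised the case of different variances.

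When the variances differ, or the errors are not normal, a much larger saving is at stake. Least squares is then generally inefficient at every value of the coefficients. We ask whether this entire inefficiency can be removed with no increase of risk anywhere.

Let
$$y=X\beta+\varepsilon,\qquad R(\beta,P,\delta)=E|X(\delta-\beta)|^2, \tag{1.1}$$
where $X$ is $n\times p$ of rank $p$ and $P$ is the law of $\varepsilon$. Let $\mathcal S$ consist of the laws with finite variances that are unchanged by reversing the sign of any one coordinate. It contains all independent symmetric errors with finite variances, however unequal their scales and shapes. With $\delta_0$ denoting least squares, put
$$\mathcal D_0=\{\delta:\ R(\beta,P,\delta)\le R(\beta,P,\delta_0)\ \text{ for all }\beta\in\mathbb R^p,\ P\in\mathcal S\}.$$

To define efficiency, let the rows of $X$ be i.i.d. copies of $z$, with $M=Ezz^T$ nonsingular. Risks are always conditional on $X$. Let the errors be independent with densities $f(\cdot|z_i)$. Call $f$ *regular* if these densities are even and absolutely continuous, with variance $\sigma^2(z)$ and Fisher information $I(z)$ such that $E|z|^2\{\sigma^2(z)+I(z)\}<\infty$. Put $J=E\{I(z)zz^T\}$. Given radii $d_n\ge1$, call $\delta_n$ *efficient* if, for every regular $f$, almost surely
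$$\limsup_{n\to\infty}\ \sup_{|\beta|\le d_n}R(\beta,f,\delta_n)\le\operatorname{tr}(MJ^{-1}). \tag{1.2}$$
The right side is the information bound with $f$ known. For normal errors it is the limiting risk of weighted least squares with the true weights.

We prove the following.

1. If $p\ge3$, $E|z|^2\log^+|z|<\infty$, and $d_n$ grows at most polynomially, then $\mathcal D_0$ contains an efficient sequence (Theorem 2).
2. For bounded regressors, such a sequence exists **if and only if $p\ge3$ and $\log d_n=o(n)$** (Theorems 2 and 3).

The positive results come from a finite sample inequality for fixed designs with small leverages (Theorem 1). Discrete regressors, including the one-way layout, are allowed.

The two requirements have separate literatures. Asymptotic adaptation to an unknown density is due to Stone (1975) and Bickel (1982), among others, and adaptation to an unknown variance function to Carroll (1982) and Robinson (1987). The closest work on this side is Newey (1988), who attains efficiency under conditional symmetry from a growing set of odd moment conditions; see also Cragg (1983). Our residual correction is a ridge version of that construction. Romano and Wolf (2017) protect weighted least squares against a wrong variance model asymptotically. Bryan, Zhou and Li (2024) identify fixed weights that improve on least squares for a given covariance. None of these results gives membership in $\mathcal D_0$.

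Exact domination is known for normal means with separately estimated variances (Berger and Bock (1976)), for spherical errors (Cellier, Fourdrinier and Robert (1989)), and in a common mean problem (George (1991)). Those gains vanish far from the shrinkage point, so they do not give (1.2). Our shrinkage term has the Berger–Bock form, and its purpose is to pay for the adaptation, that is, to pay what Anscombe (1960) called the premium. The following calculation shows how.

**Example.** Let $X^TX=I$ and $\varepsilon\sim N(0,I)$, with least squares estimate $\hat\beta$ and residual vector $e$. Let $D(e)$ be any odd correction, with $E|D|^2=\omega$. The estimator $\hat\beta-D$ has risk $p+\omega$. Since $e$ is independent of $\hat\beta$, the risk formula of James and Stein (1961) shows that
$$\hat\beta-\frac{p-2}{|\hat\beta|^2}\hat\beta-\min\Big(1,\frac T{|\hat\beta|}\Big)D$$
has risk at most $p-\{(p-2)^2-\omega T^2\}E|\hat\beta|^{-2}$. If $D$ is applied only on strong evidence against normal errors, $\omega$ can be exponentially small in $n$. Then $T$ can be exponentially large, and the correction is used in full at any fixed coefficient value.

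The work below consists in making this accounting valid for all of $\mathcal S$ at once, where $\hat\beta$ is not independent of $e$ and its covariance may have rank one.

## 2. Some preliminary machinery

Let $H$ be the hat matrix, $h_i=H_{ii}$, and $h=\max h_i\ge1/n$. Ignore zero rows of $X$. Join $i$ and $l$ if $H_{il}\ne0$, and call the connected components *blocks*. After a linear change of parameter, $X$ is block diagonal with orthonormal columns. We call the new parameter $\theta$; the loss is $|\delta-\theta|^2$. Matrix norms are Frobenius norms.

Until Theorem 1 we consider one block, with rank $q$, rows $x_i$, least squares estimate $\hat\theta=\theta+Z$, and residuals $e_i=\varepsilon_i-x_i^TZ$. Thus $\sum x_ix_i^T=I$, $|x_i|^2=h_i$, and $Z=\sum x_i\varepsilon_i$. Put
$$s(\zeta)^2=\sum h_i\zeta_i^2,\qquad \tau=s(\varepsilon),\qquad \hat s=s(e).$$

As in Efron (1969), we condition on all the $|\varepsilon_i|$. The signs are then independent and fair. In the lemmas, $E$ averages over the signs only, so $E|Z|^2=\tau^2$. The improvement of $\hat\theta-g$ over $\hat\theta$ is
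$$\Gamma(g)=E(2Z^Tg-|g|^2).$$

On symmetric matrices define
$$\mathcal KA=\sum_i h_i^{-1}(x_i^TAx_i)\,x_ix_i^T.$$
This operator is self-adjoint and preserves the trace. Moreover,
$$0\le\langle A,\mathcal KA\rangle\le\sum|Ax_i|^2=|A|^2.$$
The second inequality is an equality only if every $x_i$ is an eigenvector of $A$, and then connectedness makes $A$ scalar. So the norm of $\mathcal K$ on traceless matrices is less than one. Its difference from one is the *gap* of the block, taken to be 1 if $q=1$. Assume the gap is at least $\gamma$. Define
$$\tilde A=(1-\mathcal K)^{-1}\Big(A-\frac{\operatorname{tr}A}{q}I\Big),\qquad N(A)=-\sum_i h_i^{-1}(x_i^T\tilde Ax_i)\,x_ie_i, \tag{2.1}$$
the inverse being taken on traceless matrices.

Next let $\psi_i$ be odd $C^3$ functions on $\mathbb R$, with values in a common Euclidean space of dimension at most $L$, such that
$$|\psi_i^{(l)}(u)|\le Ln^{-1/2}(1+|u|)^{-l},\qquad l=0,1,2,3. \tag{2.2}$$
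For a vector $\zeta$ with $s(\zeta)>0$, put
$$u_i=\zeta_i/s(\zeta),\qquad \Psi=\sum\psi_i'(u_i)x_i^T,\qquad v_i=\psi_i(u_i)-\Psi x_iu_i.$$
Let $B(\zeta)$ attain the minimum in
$$1-G(\zeta)=\min_B\Big\{\sum|x_iu_i-Bv_i|^2+|B|^2\Big\}, \tag{2.3}$$
and set $D(\zeta)=s(\zeta)B(\zeta)\sum v_i$. Comparison with $B=0$ gives $0\le G\le1$ and $|B|\le1$. If $s(\zeta)=0$, set $G=D=0$.

Here $D(e)$ is the proposed correction to $\hat\theta$, and $G(e)$ estimates the fraction of the risk that it saves. We write $G$ for $G(\varepsilon)$, which does not depend on the signs.

**Lemma 1.** We have $\Gamma(D(\varepsilon))\ge\tau^2G$. Also, for every fixed symmetric $A$,
$$E\{Z^TAZ+Z^TN(A)\}=\tau^2\operatorname{tr}A/q. \tag{2.4}$$

*Proof.* At $\zeta=\varepsilon$, the matrices $\Psi$ and $B$ do not depend on the signs, and $v_i$ changes sign with $\varepsilon_i$. Hence
$$E|Z-D(\varepsilon)|^2=\tau^2\sum|x_iu_i-Bv_i|^2\le\tau^2(1-G).$$
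For the second claim, write
$$N(A)=-\sum h_i^{-1}(x_i^T\tilde Ax_i)x_i\varepsilon_i+(\mathcal K\tilde A)Z. \tag{2.5}$$
The left side of (2.4) is then $\sum\varepsilon_i^2x_i^T(A-\tilde A+\mathcal K\tilde A)x_i$. By (2.1), the matrix in parentheses is $(\operatorname{tr}A/q)I$. ∎

Identity (2.4) lets a shrinkage rule behave as if the covariance of $Z$ were scalar, even when it has rank one.

We now normalize $\tau=1$. Constants $C,C_0,c_0$ depend only on $p,\gamma,L$, and $C$ may change from line to line. Since $\sum x_ie_i=0$, we have $\sum v_i=\sum\psi_i(e_i/\hat s)$ at $\zeta=e$. The triangle and Cauchy–Schwarz inequalities give, for all signs,
$$|Z|\le\sqrt n,\quad |\hat s-1|\le\sqrt h\,|Z|,\quad |N(A)|\le C\sqrt n\,\hat s|A|,\quad |D(e)|\le L\sqrt n\,\hat s. \tag{2.6}$$

**Lemma 2.** There is a random variable $U\ge\max(1,|Z|)$, with $Ee^{U^2/C}\le C$, such that
$$|\hat s^2-1|\le C_0hU^2,\qquad |N(A)|\le C|A|U,\qquad |D(\varepsilon)|\le CU.$$
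On the event $\mathcal G=\{C_0hU^2\le1/2\}$,
$$|G(e)-G|\le ChU^2,\qquad |D(e)-D(\varepsilon)|\le C\sqrt h\,U^3. \tag{2.7}$$
Moreover, $P(\mathcal G^c)\le Ce^{-c_0/h}$ and $E(U^8;\mathcal G^c)\le Ch^2$.

*Proof.* Let $Y=\sum\pm a_i$ be a sum with independent fair signs in a Hilbert space, with $\sum|a_i|^2\le1$. For a standard normal vector $\xi$ in the span of the $a_i$,
$$Ee^{|Y|^2/4}=Ee^{\langle\xi,Y\rangle/\sqrt2}\le E\exp\Big(\tfrac14\sum\langle\xi,a_i\rangle^2\Big)\le\sqrt2.$$
We take $U^2$ to be one plus the sum of $|Y|^2$ over a bounded number of such sums, each divided by the square root of its variance bound. Hölder's inequality gives the exponential moment of $U$, and Markov's inequality gives the last two assertions.

The list includes $Z$, the sum $\sum v_i$ at $\zeta=\varepsilon$, and the first term of (2.5) for $A$ in a basis. These have variance at most $C$, which gives the bounds on $N(A)$ and $D(\varepsilon)$. The remaining sums are named below.

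Let $t_i(u)$ be any one of the four even functions
$$\psi_i'(u)x_i^T,\qquad \psi_i(u)\psi_i(u)^T,\qquad u\psi_i(u)x_i^T,\qquad u^2x_ix_i^T.$$
With $k_i=h_i+1/n\le2h$, condition (2.2) gives
$$|t_i|+|ut_i'|\le C(k_i+h_iu^2),\qquad |t_i'|\le C(k_i+h_i|u|),\qquad |t_i''|\le Ck_i. \tag{2.8}$$
By Taylor's formula,
$$\sum t_i(e_i)-\sum t_i(\varepsilon_i)=-\sum t_i'(\varepsilon_i)\,x_i^TZ+O(h|Z|^2).$$
Since $t_i'$ is odd, $\sum t_i'(\varepsilon_i)\otimes x_i$ is a sum with random signs. Its variance is at most $C\sum(k_i^2+h_i^2\varepsilon_i^2)h_i\le Ch^2$. Include these four sums in the list. The last display is then $O(hU^2)$. Taking the trace for the fourth function gives the bound on $\hat s^2-1$.

On $\mathcal G$, the first inequality of (2.8) shows that replacing $t_i(e_i)$ by $t_i(e_i/\hat s)$ changes the sum by at most $C|\hat s-1|$. Now
$$B=\Big(\sum u_ix_iv_i^T\Big)\Big(I+\sum v_iv_i^T\Big)^{-1},\qquad G(\zeta)=\operatorname{tr}\Big(B\sum u_iv_ix_i^T\Big).$$
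These are Lipschitz functions of the four bounded sums $\sum t_i(u_i)$, because the inverted matrix is at least $I$. Hence $|B(e)-B(\varepsilon)|+|G(e)-G|\le ChU^2$ on $\mathcal G$.

Finally, put $\Phi(s)=\sum\psi_i(\varepsilon_i/s)$. On $\mathcal G$,
$$\sum\psi_i(e_i/\hat s)=\Phi(\hat s)-\hat s^{-1}\sum\psi_i'(\varepsilon_i/\hat s)x_i^TZ+O(n^{-1/2}|Z|^2).$$
The matrix multiplying $Z$ differs from $\Psi(\varepsilon)$ by at most $C|\hat s-1|$. The derivative $\Phi'$ is a sum with random signs in $L^2[1/2,2]$, of variance at most $C$. Include it in the list. Then
$$|\Phi(\hat s)-\Phi(1)|\le|\hat s-1|^{1/2}\|\Phi'\|\le C\sqrt h\,U^2.$$
At $\zeta=\varepsilon$ we have $\sum v_i=\Phi(1)-\Psi(\varepsilon)Z$. The second bound in (2.7) follows. ∎

Outside $\mathcal G$, the signs may line up with the design, and $\hat s$ may be arbitrarily small. The next lemma shows that any such false scale is also the size of a statistic involving only $q+1$ signs.

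For a set $S$ of $q$ rows and a row $i$, put
$$\Delta_{S,i}=\sqrt{h_i}\,\det(X_S)\,\det\begin{pmatrix}X_S&y_S\\x_i^T&y_i\end{pmatrix}.$$

**Lemma 3.** Each $\Delta_{S,i}$ is a linear function of $e$ and depends on at most $q+1$ errors. Further,
$$n^{-q-1}\hat s\le\max|\Delta_{S,i}|\le(q+1)\hat s.$$

*Proof.* Column operations allow $y$ to be replaced by either $e$ or $\varepsilon$. Cramer's rule and the Cauchy–Binet formula give $\sum_S\det(X_S)^2=1$ and Jacobi's representation
$$\hat\theta=\sum_S\det(X_S)\operatorname{adj}(X_S)y_S.$$
Thus $\sum_S\Delta_{S,i}=\sqrt{h_i}\,e_i$, which proves the lower bound. For the upper bound, replace $y$ by $e$ and expand along the last column. All minors of $X$ are at most one in absolute value, and $|\det X_S|\le\sqrt{h_l}$ for $l\in S$. So each term is at most $\hat s$. ∎

## 3. Designs with small leverages

Fix a tolerance $0<\alpha<1$. We first choose $\eta\le\alpha$ sufficiently small in terms of $p,\gamma,L,\alpha$. We then choose $c\le\eta^2$ sufficiently small in terms of these and $\eta$. Throughout the section, $n\ge3$ and
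$$h\log n\le c. \tag{3.1}$$

Let $b\ge0$ be a constant; it will later summarize the other blocks. Define
$$r(t,s)^2=b^2+\frac1{s^2}+\frac{\eta^2|t|^2}{s^4},\qquad \hat r=r(\hat\theta,\hat s),\qquad \rho=r(\theta,\tau).$$
The Jacobian of $t\mapsto q\eta t/(s^2r^2)$ is
$$A(t,s)=\frac{q\eta}{s^2r^2}\Big(I-\frac{2\eta^2tt^T}{s^4r^2}\Big).$$
Put $T=e^{\alpha\eta/(4h)}$, $m(t)=t/(1+|t|)$, and
$$w=\frac{\min\{1,\ e^{\eta(G(e)-2\alpha)/h}\}}{1+\hat s^2\hat r^2/T^2}.$$
Let $w_0$ be the same expression with $G,\tau,\rho$ in place of $G(e),\hat s,\hat r$. Our correction is
$$g_b=(1-\alpha)F_1+\eta^3F_2+\eta^4F_3, \tag{3.2}$$
where
$$F_1=wD(e),\qquad F_2=\frac{q\eta\hat\theta}{\hat s^2\hat r^2}+N(A(\hat\theta,\hat s)),\qquad F_3=\frac1{\hat r}\operatorname*{ave}_\Delta\, m\Big(\frac{\hat\theta}{\hat s+b\Delta^2}\Big).$$
The average is over the statistics of Lemma 3. Set all three terms to zero if $\hat s=0$ or $b=\infty$.

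The term $F_1$ produces efficiency, $F_2$ pays its premium, and $F_3$ pays for the false scales. Multiplying $y$ by a positive constant and dividing $b$ by it multiplies $g_b$ by that constant. So we may still take $\tau=1$.

**Lemma 4.** Always $\rho\le9U^2\hat r$. On $\mathcal G$, for $t$ between $\theta$ and $\hat\theta$,
$$\Big|\log\frac{r(t,\hat s)}\rho\Big|+\Big|\log\frac w{w_0}\Big|\le C\eta U^2,\qquad |A(t,\hat s)-A(\theta,1)|\le\frac{C\eta^2}{\rho^2}U^2e^{C\eta U^2}.$$

*Proof.* We have $b\le\hat r$, $1\le\hat s\hat r$, $\eta|\hat\theta|\le\hat s^2\hat r$, and $\hat s\le2U$. Insert these in $\rho\le b+1+\eta|\hat\theta|+U$ to get the first claim.

For $1/2\le s^2\le3/2$, the derivatives of $\log r$ with respect to $\eta t$ and $s$ are bounded by $C$. Those of $A$ are bounded by $C\eta/r^2$. On $\mathcal G$ these arguments move by at most $\eta U+ChU^2\le C\eta U^2$. By (2.7), the logarithm of the numerator of $w$ also moves by at most $C\eta U^2$. ∎

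Put $k(t,s)=1/\{s^2r(t,s)^2\}$, $t_u=\theta+uZ$, and $\lambda_\Delta=\hat s+b\Delta^2$. Define
$$V=\hat s\,k(\hat\theta,\hat s)+|Z|^2\int_0^1k(t_u,\hat s)\,du,$$
$$\Pi=E\int_0^1\operatorname*{ave}_\Delta\frac{Z^T\nabla m(t_u/\lambda_\Delta)Z}{\lambda_\Delta\,r(t_u,\hat s)}\,du.$$
Outcomes with $\hat s=0$ contribute zero. Since $\nabla m(t)\succeq(1+|t|)^{-2}I$, the integrand of $\Pi$ is nonnegative.

**Lemma 5.** For every choice of signs, $V\le n^C(\rho^{-2}+\Pi)$.

*Proof.* Write $\lesssim$ for an inequality up to a factor $n^C$. Such factors absorb powers of $1/\eta$, since $n\ge1/h\ge1/\eta$.

Fix an outcome with $\hat s=s>0$; then $s\le2\sqrt n$. Put
$$\lambda^2=s^2+b^2s^4,\qquad \mu=1+bs^2,\qquad W=\frac{\mu}{(1+b)(\mu^2+|\theta|^2)}.$$
Then $s\le\lambda\lesssim\mu\le1+\lambda$, and
$$k(t,s)=\frac{s^2}{\lambda^2+\eta^2|t|^2}\lesssim\frac1{1+b}\cdot\frac{\lambda}{\lambda^2+|t|^2}. \tag{3.3}$$

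We first show that $V\lesssim W$. If $|\theta|\ge2\sqrt n$ or $\lambda\ge1$, then $\mu^2+|\theta|^2\lesssim\lambda^2+|t_u|^2$, and (3.3) suffices. Otherwise $1/(1+b)\lesssim W$. The integral of $\lambda/(\lambda^2+|t|^2)$ along any line is at most $\pi$, and $s/\lambda\le1$. Hence (3.3) gives $V\lesssim1/(1+b)\lesssim W$.

It remains to bound $W$. If $s>1/2$ or $|\theta|\ge1+b$, then
$$W\lesssim\{(1+b)^2+|\theta|^2\}^{-1}\le\rho^{-2}.$$
Suppose therefore that $s\le1/2$ and $|\theta|<1+b$. Choose the $\Delta$ of largest absolute value at our outcome. Let $\mathcal A$ be the event that the at most $q+1$ signs on which it depends agree with those of our outcome.

At our outcome, (2.6) gives $|Z|\ge1/(2\sqrt h)\ge q+2$. The chosen rows contribute at most $q+1$ to $|Z|$. Over the other rows, therefore, $\sum\sqrt{h_i}|\varepsilon_i|\ge1$, and so $\sum h_i\varepsilon_i^2\ge1/n$. Their signs are independent of $\mathcal A$. Thus, by Lemma 2 and (3.1),
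$$E(|Z|^2;\mathcal A\cap\mathcal G)\ge\frac{2^{-q-1}}n-nP(\mathcal G^c)\ge\frac{2^{-q-2}}n.$$

On $\mathcal A\cap\mathcal G$, Lemma 3 gives $\mu\lesssim\lambda_\Delta\lesssim\mu$, and also $r(t_u,\hat s)\lesssim1+b$. The term of this $\Delta$ in the integrand of $\Pi$ is therefore at least $n^{-C}W|Z|^2$ on that event. There are at most $n^{q+1}$ terms in the average. Hence $W\lesssim\Pi$. ∎

**Lemma 6.** For every $\tau>0$, $\theta$ and $b$,
$$\Gamma(g_b)\ge(1-\alpha)\tau^2w_0(G-\alpha)_++\frac{2\eta^4}{\rho^2}\Big(q-\frac{2\eta^2|\theta|^2}{\tau^4\rho^2}-C\eta\Big). \tag{3.4}$$

*Proof.* Take $\tau=1$. For small $\eta$, we have $T^2\le e^{c_0/(2h)}$ and $E(U^8e^{C\eta U^2})\le C$. Also $n^C\le e^{Cc/h}$. Lemmas 2 and 5 therefore give, for small $c$,
$$\mathcal E:=n^2T^2E(V;\mathcal G^c)\le\eta^6(\rho^{-2}+\Pi). \tag{3.5}$$

*The first term.* Since $w\le1$,
$$\Gamma(F_1)\ge E\,w\{2Z^TD(e)-|D(e)|^2\}.$$
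On $\mathcal G$, replace $w$ by $w_0$ and $D(e)$ by $D(\varepsilon)$. By Lemmas 2 and 4 and $\sqrt h\le\eta$, the expected error is at most $C\eta w_0$. Extending the resulting expectation to $\mathcal G^c$ costs at most $Ch^2w_0$.

The original integrand contributes at most $C\mathcal E$ in absolute value on $\mathcal G^c$, by (2.6) and $w\le T^2k(\hat\theta,\hat s)$. With $C\eta\le\alpha$, Lemma 1 gives
$$\Gamma(F_1)\ge w_0(G-\alpha)-C\mathcal E.$$
If $G<\alpha$, then $w_0\le e^{-\alpha\eta/h}T^2\rho^{-2}=T^{-2}\rho^{-2}\le\eta^6\rho^{-2}$. Thus
$$\Gamma(F_1)\ge w_0(G-\alpha)_+-\eta^6\rho^{-2}-C\mathcal E. \tag{3.6}$$

*The second term.* If $F(t,e)$ is even in $e$ and $C^1$ in $t$, reversing all signs shows that $EZ^TF(\theta,e)=0$. Hence
$$EZ^TF(\hat\theta,e)=E\int_0^1Z^T\nabla F(t_u,e)Z\,du. \tag{3.7}$$
Apply this to the first summand of $F_2$:
$$EZ^TF_2=E\Big\{\int_0^1Z^TA(t_u,\hat s)Z\,du+Z^TN(A(\hat\theta,\hat s))\Big\}.$$
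Replace both matrices by $A(\theta,1)$. On $\mathcal G$, Lemma 4 bounds the expected error by $C\eta^2\rho^{-2}$. On $\mathcal G^c$, the bound $|A|\le C\eta k$ and (2.6) bound it by $C\mathcal E+C\eta h^2\rho^{-2}$. By (2.4),
$$EZ^TF_2\ge\frac\eta{\rho^2}\Big(q-\frac{2\eta^2|\theta|^2}{\rho^2}-C\eta\Big)-C\mathcal E. \tag{3.8}$$

*The third term.* Apply (3.7) to $F_3$. Differentiating $m$ gives exactly $\Pi$. For the other factor use $|m|\le1$ and $|\nabla(1/r)|\le\eta k$. Splitting over $\mathcal G$ and $\mathcal G^c$ gives
$$EZ^TF_3\ge\Pi-C\eta\rho^{-2}-C\mathcal E. \tag{3.9}$$

*The quadratic cost.* We have $|F_3|\le1/\hat r$. Also $|F_2|\le CU/\hat r$ on $\mathcal G$, and $|F_2|\le C\sqrt n/\hat r$ everywhere, since $\hat s\hat r\ge1$. Lemmas 2 and 4 and (3.1) give
$$E|F_2+\eta F_3|^2\le C\rho^{-2}.$$
By convexity of the square,
$$\Gamma(g_b)\ge(1-\alpha)\Gamma(F_1)+2\eta^3EZ^T(F_2+\eta F_3)-\frac{\eta^6}{\alpha}E|F_2+\eta F_3|^2.$$
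Insert (3.5), (3.6), (3.8) and (3.9), and use $\eta\le\alpha$. The coefficient of $\Pi$ is at least $2\eta^4-C\eta^6\ge0$, and the remaining terms give (3.4). ∎

We now attach a subscript $j$ to the quantities of block $j$. Put
$$\hat a_j^2=\frac1{\hat s_j^2}+\frac{\eta^2|\hat\theta_j|^2}{\hat s_j^4},\qquad b_j^2=\sum_{l\ne j}\hat a_l^2,\qquad \delta_j=\hat\theta_j-g_{b_j}, \tag{3.10}$$
with $\hat a_j=\infty$ if $\hat s_j=0$. Also put
$$\Lambda=\Big(\sum_j\tau_j^2\Big)\sum_j\frac{\tau_j^2+|\theta_j|^2}{\tau_j^4},$$
with $\Lambda=\infty$ if some $\tau_j=0$.

**Theorem 1.** Let $p\ge3$, $\gamma>0$, $L\ge1$ and $0<\alpha<1$. There are $\eta,c>0$, depending only on these numbers, with the following property. Suppose every block has gap at least $\gamma$, $h\log n\le c$, and the $\psi_i$ satisfy (2.2). Then the estimator (3.10) belongs to $\mathcal D_0$. Its risk is strictly below that of $\delta_0$ whenever $P(\text{all }\tau_j>0)>0$. Moreover, for all $\beta$ and $P\in\mathcal S$,
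$$R(\beta,P,\delta)\le E_P\sum_j\tau_j^2\big\{1-G_j+3\alpha+\min(1,\Lambda e^{-c/h})\big\}. \tag{3.11}$$

*Proof.* Condition on the absolute errors. If some $\tau_j=0$, then $\hat s_j=0$ and $\delta=\delta_0$, so the conditional inequalities are trivial. Assume that all $\tau_j>0$.

Let $a_j$ be $\hat a_j$ evaluated at $(\theta_j,\tau_j)$, and let $a^2=\sum a_j^2$. The blocks are conditionally independent. So Lemma 6 applies to block $j$ given the others, with $\rho_j^2=a_j^2+b_j^2$. Put $Y_j=a^2/\rho_j^2$. If $b_j=\infty$, then $Y_j=0$ and both sides of (3.4) are zero.

Lemmas 2 and 4, used with $b=0$, give $E(a_l^2/\hat a_l^2-1)^2\le C\eta^2$. Now $1/Y_j$ is a weighted average of 1 and the ratios $\hat a_l^2/a_l^2$. Hence $E(Y_j-1)^2\le C\eta^2$. The expected second terms in (3.4) therefore sum to at least
$$\frac{2\eta^4}{a^2}\sum_jE\Big\{(q_j-C\eta)Y_j-\frac{2a_j^2}{a^2}Y_j^2\Big\}\ge\frac{2\eta^4}{a^2}(p-2-C\eta)>0.$$
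The first terms in (3.4) are nonnegative. This proves domination and its strictness.

Considering separately $G_j\ge2\alpha$ and $G_j<2\alpha$, we see that the first term for block $j$ is at least
$$\tau_j^2\{G_j-2\alpha-\min(1,\tau_j^2\rho_j^2/T^2)\}.$$
We have $P(Y_j<1/2)\le\alpha$. When $Y_j\ge1/2$,
$$\tau_j^2\rho_j^2/T^2\le2\Lambda/T^2\le\Lambda e^{-c/h}$$
for small $c$. Averaging over the absolute errors gives (3.11). ∎

## 4. Regressors drawn from a fixed distribution

In this section the regressors are i.i.d. with $M$ nonsingular. A linear reparametrization lets us take $M=I$ in the proofs of Lemmas 7 and 8. Put $M_n=X^TX/n$, so that $x_i=n^{-1/2}M_n^{-1/2}z_i$.

Choose an orthogonal decomposition $\mathbb R^p=\bigoplus V_j$, with as many nonzero summands as possible, such that $z\in\bigcup V_j$ almost surely.

**Lemma 7.** Almost surely, for large $n$ the blocks are the sets $\{i:z_i\in V_j\setminus\{0\}\}$, and their gaps are bounded away from zero. If $E|z|^2\log^+|z|<\infty$, then $h\log n\to0$ almost surely. If $z$ is bounded, then $h=O(1/n)$ almost surely.

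*Proof.* The matrix $M_n$ preserves each $V_j$, so $H$ does not join different sets. For symmetric $A$ on $V_j$, the strong law and $M_n\to I$ give
$$\langle A,\mathcal KA\rangle\to E\{(z^TAz)^2/|z|^2;\ z\in V_j\setminus\{0\}\}.$$
If $A$ is nonzero and traceless, this limit is less than $|A|^2$, since otherwise the eigenspaces of $A$ would refine the decomposition. Compactness gives a positive limiting gap, and a positive gap excludes further splitting.

Under the logarithmic moment condition, the Borel–Cantelli lemma gives $\max_{i\le n}|z_i|^2\log^+|z_i|=o(n)$. Thus $\max_{i\le n}|z_i|^2=o(n/\log n)$. The last two claims follow from $h_i=z_i^TM_n^{-1}z_i/n$. ∎

Choose smooth compactly supported functions $\phi_1,\phi_2,\ldots$ of $(z,u)$, odd in $u$, that are uniformly dense among the continuous functions odd in $u$ and vanishing at infinity. They are then dense in the odd part of $L^2$ for every finite measure symmetric in $u$. At level $k$, use
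$$\psi_i(u)=kn^{-1/2}\big(\phi_1(z_i,u),\ldots,\phi_k(z_i,u)\big)^T. \tag{4.1}$$
These satisfy (2.2) with a constant $L_k$.

**Lemma 8.** Let $f$ be regular, and use levels $k_n\to\infty$ depending only on the regressors. For almost every regressor sequence, each $\tau_j^2$ converges almost surely and in $L^1$ to a positive constant, and
$$\limsup E_f\sum_j\tau_j^2(1-G_j)\le\operatorname{tr}(MJ^{-1}).$$

*Proof.* By the strong law, both $\tau_j^2$ and its expectation given the regressors tend to $\nu_j=E(|z|^2\varepsilon^2;z\in V_j)>0$. Scheffé's lemma gives convergence in $L^1$.

Let $\ell=-zf'(\varepsilon|z)/f(\varepsilon|z)$, let $J_j$ be the restriction of $J$ to $V_j$, and put $u=\varepsilon/\sqrt{\nu_j}$. Write $E_j$ for expectation over $(z,\varepsilon)$ restricted to $z\in V_j\setminus\{0\}$.

Take a $V_j$-valued function $\phi$ whose coordinates are finite combinations of the $\phi_l$. For large $n$ there is a matrix $B$ with $B\psi_i=n^{-1/2}\phi(z_i,\cdot)$ and $|B|=O(1/k_n)$. For this matrix,
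$$x_iu_i-Bv_i=(I+B\Psi)x_iu_i-n^{-1/2}\phi(z_i,u_i).$$
Because $\phi$ is smooth and compactly supported, replacing $\tau_j$ by $\sqrt{\nu_j}$ changes $\phi(z_i,u_i)$ and $\partial_u\phi(z_i,u_i)$ by $o(1)$, uniformly in $i$. The strong law and integration by parts give
$$B\Psi\to E_j(\partial_u\phi\;z^T)=\sqrt{\nu_j}\,E_j(\phi\ell^T).$$
Since $\sum|x_iu_i|^2=1$, (2.3) yields, almost surely,
$$\limsup(1-G_j)^{1/2}\le\big|I+\sqrt{\nu_j}\,E_j(\phi\ell^T)\big|+(E_j|\phi|^2)^{1/2}.$$

Let $\phi$ tend in $L^2$ to the odd function $-J_j^{-1}\ell/\sqrt{\nu_j}$. The first term tends to zero, so
$$\limsup(1-G_j)\le\operatorname{tr}(J_j^{-1})/\nu_j.$$
Use $0\le G_j\le1$, the $L^1$ convergence of $\tau_j^2$, and Fatou's lemma, and sum over $j$. ∎

**Theorem 2.** Let $p\ge3$, and let the regressors be i.i.d. with $M$ nonsingular. Suppose either that

(a) $E|z|^2\log^+|z|<\infty$ and $\log d_n=O(\log n)$, or

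(b) $z$ is bounded and $\log d_n=o(n)$.

Then there are estimators $\delta_n$, not depending on $f$, that belong to $\mathcal D_0$ for every full rank design and satisfy (1.2) for every regular $f$. Almost surely, for all large $n$, the domination is strict at every $\beta$ and every $P\in\mathcal S$ with $P(\text{all }\varepsilon_i\ne0)>0$.

*Proof.* Let $c_k$ be the constant of Theorem 1 for $\gamma=\alpha=1/k$ and $L=L_k$. Let $k_n$ be the largest $k\in\{2,\ldots,n\}$ such that all observed gaps are at least $1/k$ and
$$2h\log(nd_n)\le c_k.$$
Use (3.10) and (4.1) at this level. If there is no such $k$, use $\delta_0$.

By Lemma 7, every sufficiently large fixed $k$ eventually qualifies, so $k_n\to\infty$. Theorem 1 gives the assertions about domination.

Almost surely, $\sup_{|\beta|\le d_n}\Lambda=O(nd_n^2)$, whereas $e^{-c_{k_n}/h}\le(nd_n)^{-2}$. Since the $\tau_j^2$ converge in $L^1$, the last two terms in (3.11) contribute $o(1)$, uniformly over this ball. Lemma 8 now gives (1.2). ∎

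**Theorem 3.** (a) If $p\le2$, every member of $\mathcal D_0$ equals $\delta_0$ Lebesgue almost everywhere.

(b) Let the regressors be i.i.d. with $M$ nonsingular. If $p\le2$, or if $\limsup n^{-1}\log d_n>0$, no sequence in $\mathcal D_0$ is efficient.

*Proof.* Under $N(0,I)$ errors, $\hat\theta$ is sufficient, and it is admissible for $p\le2$ (Stein (1956)). If $\delta\in\mathcal D_0$ differed from it on a set of positive measure, their average would be strictly better. This proves (a). It also proves (b) for $p\le2$, because a non-normal density $f$ that does not depend on $z$ has $p\sigma^2>p/I(f)$.

For the remaining case, choose $0<\kappa<1$ with $\log d_n\ge\kappa n$ along a subsequence. Let $\hat\theta-g\in\mathcal D_0$. By scaling a fixed smooth density, choose a prior $\pi$ on $|\theta|\le d_n$ with $E_\pi|\nabla\log\pi|^2\le C/d_n^2$. For large $n$, its support lies in $\{|\beta|\le d_n\}$.

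Let $E_0$ denote expectation under $\pi$ and $N(0,I)$ errors. Integration by parts gives $E_0(Z|y)=-E_0(\nabla\log\pi(\theta)|y)$. Domination makes $E_0|g|^2$ finite and implies
$$E_0|g|^2\le2E_0Z^Tg\le Cd_n^{-1}(E_0|g|^2)^{1/2}.$$
So $E_0|g|^2\le C/d_n^2$.

With $\varphi$ the standard normal density, take
$$f(u)=(1-\kappa)\varphi(u)+2\kappa\varphi(2u)\le(1+\kappa)\varphi(u).$$
Under $\pi$ and this error density,
$$E|g|^2\le C(1+\kappa)^n/d_n^2\to0$$
along the subsequence. The average risk therefore tends to $p\sigma^2>p/I(f)$, which contradicts (1.2). ∎

## 5. Bayes risks, relative savings losses, and examples

For a prior $\pi$ with Bayes rule $\delta_\pi$, write $r(\pi,\delta)$ for the Bayes risk. The relative savings loss of Efron and Morris (1971) is
$$\mathrm{RSL}(\delta)=\frac{r(\pi,\delta)-r(\pi,\delta_\pi)}{r(\pi,\delta_0)-r(\pi,\delta_\pi)}.$$
We compare $\delta_n$ with a Bayes rule that knows the error density and is subject to no risk restriction.

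**Theorem 4.** Assume the conditions of Theorem 2, with $d_n\to\infty$. Let the prior fix a regular $f$, and give $\beta$ a fixed compactly supported $C^1$ density with finite Fisher information. Suppose least squares is inefficient at $f$, that is,
$$\nu:=E\{\sigma^2(z)\,z^TM^{-1}z\}>\operatorname{tr}(MJ^{-1}).$$
Then $\mathrm{RSL}(\delta_n)\to0$ almost surely. The same sequence $\delta_n$ works for every such prior.

*Proof.* Let $J_n=n^{-1}\sum I(z_i)z_iz_i^T$, and let $I_\pi$ be the information matrix of the prior. The van Trees inequality (see Gill and Levit (1995)) states that the Bayes mean squared error matrix of any estimator is at least $(nJ_n+I_\pi)^{-1}$. Hence
$$\liminf r(\pi,\delta_\pi)\ge\operatorname{tr}(MJ^{-1}).$$
Theorem 2 gives $\limsup r(\pi,\delta_n)\le\operatorname{tr}(MJ^{-1})$, so both Bayes risks tend to this number. Finally, $r(\pi,\delta_0)\to\nu$. ∎

Table 1 gives the limiting ratio $r(\pi,\delta_n)/r(\pi,\delta_0)=\operatorname{tr}(MJ^{-1})/\nu$ in some standard cases. In the last row, the two variances occur with equal probability, and the conditional second moment matrix of $z$ is the same for both.

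**Table 1: Limiting risk relative to least squares**

| Errors | Ratio |
|---|---|
| Normal, common variance | 1 |
| Logistic | $9/\pi^2\approx.912$ |
| $t$ with 5 degrees of freedom | .800 |
| Double exponential | .500 |
| Normal, $\sigma^2(z)\in\{1,9\}$ | .360 |

Some limits of these results should be kept in mind.

- The constant $c$ in Theorem 1 has not been evaluated, and the proof makes it very small. The estimator of Theorem 2 equals least squares until the leverages meet that requirement, so no practical gain at moderate $n$ is claimed.
- Domination is uniform over $\mathcal S$, but the convergence in (1.2) holds for each fixed $f$, with $p$ fixed.
- The guarantee concerns the total loss (1.1), not individual coefficients, and it uses symmetry of the errors.

Within these limits, for $p\ge3$ the full asymptotic benefit of optimal weighting and robust estimation can be had without exceeding the risk of least squares at any sample size or parameter value. Finding constants useful in moderate samples remains open.
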